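# THE MAXIMAL DEGREES OF FREEDOM OF VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the trace of the hat matrix of the local constant varying coefficient estimator can be when nothing is assumed about the design. In particular, can $p$ regressors cost more than $p$ kernel regressions? For completely positive kernels, which include the Gaussian kernel, the usual categorical kernels and their products, they cannot: the supremum is exactly $p$ times a capacity of the domain. For uniform and Epanechnikov kernels on a symmetric convex window, the answer depends on the window. On a cube, as the bandwidth shrinks and $p$ then grows, the supremum per regressor is asymptotic to the volume of the cube divided by that of the half-size window. Kernel regression attains this value if and only if the window tiles space. For spherical windows the gap is exponential in the number of smoothing variables. As an application, Mallows model averaging with completely positive kernels and nonrandom bandwidths is shown to be asymptotically optimal under moment and rate conditions, with no density or full-rank assumption.

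*Key words and phrases.* Kernel Smoothing, Mallows Criterion, Capacity, Sphere Packing.

## 1. Introduction

Practitioners who select or average linear smoothers must charge each candidate for its complexity. The customary charge is its *degrees of freedom*, the trace of its hat matrix $P$. For least squares with $p$ regressors this is at most $p$, whatever the design. For a kernel estimator of a varying coefficient model (Hastie & Tibshirani (1993)), it depends on the regressors, on the smoothing variables, and on how the two are related.

Li, Li, Racine & Zhang (2018) average such models by a Mallows criterion, allowing continuous and categorical smoothing variables and a growing number of regressors. Under homoskedasticity their penalty is proportional to $\operatorname{trace}(P)$. They control $P$ through its row and column sums, using bounded regressors and well-conditioned conditional second moments. This leads to the question studied here: *how many degrees of freedom can one of their candidates have?* Since it estimates $p$ functions, one expects at most $p$ times as many as a kernel regression can have.

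Earlier work deals with regular designs or with a single regressor. For regular designs, Zhang (2003) gives asymptotic and empirical formulas for the trace, and Zhuang, Lv & Li (2026) bound its order for spatially varying coefficients. For kernel regression, covering arguments give design-free bounds with dimension-dependent constants; see Györfi, Kohler, Krzyżak & Walk (2002, Chapter 5). The closest result comes from mathematical ecology. In our notation, the maximum diversity theorem of Leinster & Meckes (2016, Theorem 6.1) gives the exact supremum when $p=1$. We know of no exact result for $p>1$.

We show that the expected rule is exactly right for completely positive kernels, at every bandwidth. We then show that it can fail for familiar compactly supported kernels, and we find the limit that replaces it. With a uniform spherical window, kernel regression is constrained by the density of sphere packings. With sufficiently many regressors, the worst case behaves as though spheres could be packed with density arbitrarily close to one.

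Section 2 states the results and applies them to model averaging. Section 3 gives examples, and Section 4 concludes. All theorems are proved in Appendix A.

## 2. Maximal Degrees of Freedom

### 2.1. Model and estimators

Consider the candidate model $Y_i=X_i'\beta(Z_i)+\text{error}$, with $X_i\in\mathbb R^p$ and $Z_i$ in a nonempty set $\mathcal Z$. A *kernel* is a symmetric function $K:\mathcal Z^2\to[0,1]$ with $K(z,z)=1$. Write $K_{ij}=K(Z_i,Z_j)$. The local constant fit is $PY$, where

$$
P_{ij}=K_{ij}X_i'G_i^{+}X_j,\qquad G_i=\sum_{j=1}^nK_{ij}X_jX_j'. \tag{1}
$$

Here $G_i^+$ is the Moore–Penrose inverse. When $G_i$ is singular, all weighted least squares solutions give this same fitted value. Let $\rho_i=P_{ii}$ be the $i$th leverage, and define

$$
D_p=\sup\ \operatorname{trace}(P). \tag{2}
$$

The supremum is over all $n$ and all designs $(X_i,Z_i)_{i=1}^n$ in $\mathbb R^p\times\mathcal Z$, with ties allowed.

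For a measure $m$, let $\mathcal E(m)=\iint K\,dm\,dm$. The *capacity* of $\mathcal Z$ is

$$
\operatorname{Cap}=\sup_m\{2m(\mathcal Z)-\mathcal E(m)\}=\Big[\inf_{m(\mathcal Z)=1}\mathcal E(m)\Big]^{-1}, \tag{3}
$$

where $m$ ranges over finitely supported nonnegative measures on $\mathcal Z$. The two expressions agree on optimizing over the total mass.

### 2.2. Completely Positive Kernels

A kernel is *completely positive* if, for some measure $\nu$,

$$
K(z,z')=\int g_t(z)g_t(z')\,\nu(dt),\qquad g_t\ge0. \tag{4}
$$

Condition (4) is preserved under products, and it holds for every kernel in Table 1. We write $\|P\|$ for the spectral norm.

**Theorem 2.1.** *For every kernel, $D_1=\operatorname{Cap}$ and $D_p\ge p\operatorname{Cap}$. Under condition (4),*

$$
D_p=p\operatorname{Cap}\qquad\text{for all }p\ge1,
$$

*and every design satisfies*

$$
\sum_{i,j}K_{ij}\rho_i\rho_j\le p\operatorname{trace}(P),\qquad \|P\|^2\le p\operatorname{Cap}^{1/2}. \tag{5}
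$$

The identity $D_1=\operatorname{Cap}$ is the result of Leinster & Meckes (2016). The lower bound uses only dummy regressors, so $D_1$ is also the supremum for Nadaraya–Watson regression.

TABLE 1. Capacities of some completely positive kernels ($c\ge2$, $0\le\lambda\le1$). For a product kernel on a product domain, multiply the entries, or the corresponding bounds.

| Kernel | $K(z,z')$ | $\mathcal Z$ | $\operatorname{Cap}$ |
|---|---|---|---|
| Unordered | $\lambda^{\mathbf 1(z\ne z')}$ | $c$ categories | $c/\{1+(c-1)\lambda\}$ |
| Ordered | $\lambda^{\lvert z-z'\rvert}$ | $\{1,\dots,c\}$ | $1+(c-1)(1-\lambda)/(1+\lambda)$ |
| Laplace | $e^{-\lvert z-z'\rvert/h}$ | $[0,\ell]$ | $1+\ell/(2h)$ |
| Gaussian | $e^{-(z-z')^2/(2h^2)}$ | $[0,\ell]$ | between $\ell/(\sqrt{2\pi}h)$ and $2+\ell/(\sqrt{2\pi}h)$ |

The two middle entries are the *magnitudes* computed by Leinster & Willerton (2013). For the Gaussian kernel, the regular-design approximation to the trace is $p\ell/(\sqrt{2\pi}h)$, and Theorem 2.1 shows that no design exceeds it by more than $2p$. With two binary smoothing variables, as in the wage equation of Li et al. (2018), the exact supremum is $4p/\{(1+\lambda_1)(1+\lambda_2)\}$. These bounds are deterministic, so they also hold at cross-validated bandwidths.

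### 2.3. Kernels with a Convex Window

Now let $\mathcal Z\subset\mathbb R^q$ be bounded and measurable, and let $K(z,z')=k((z-z')/h)$ for an even function $k$. Let the *window* $B$ be a nonempty, bounded, open, convex set with $B=-B$. Put $B_0=B/2$, and write $|\cdot|$ for volume. We assume that

$$
k=0\ \text{ outside }B,\qquad k_0\le k\le1,\qquad\text{where }k_0(u)=\frac{|B_0\cap(B_0+u)|}{|B_0|}. \tag{6}
$$

Condition (6) is easy to check. Let $\|\cdot\|_B$ be the norm with open unit ball $B$. Chords of $B_0$ have length at most one in this norm, so integrating over the chords parallel to $u$ gives $k_0(u)\le(1-\|u\|_B)_+$. Hence (6) holds for the uniform kernel $\mathbf 1_B$ and for the Epanechnikov kernel $(1-\|u\|_B^2)_+$. It also holds for the product Epanechnikov kernel, since $k_0(u)=\prod_r(1-|u_r|)_+$ when $B=(-1,1)^q$.

**Theorem 2.2.** *Under condition (6) there is a constant $A$, depending only on $B$, such that for all $p$, $h$ and $\mathcal Z$,*

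$$
\big(1-Ap^{-1/(2q)}\big)\frac{|\mathcal Z|}{|hB_0|}\ \le\ \frac{D_p}{p}\ \le\ \frac{|\mathcal Z+hB_0|}{|hB_0|}. \tag{7}
$$

To compare this with kernel regression, take $\mathcal Z=[0,1]^q$ and set

$$
\delta_p=\lim_{h\to0}|hB_0|\,D_p/p .
$$

For small bandwidths, the rule $D_p=pD_1$ becomes $\delta_p=\delta_1$. We use one further condition, which the three kernels just mentioned satisfy:

$$
k\text{ is lower semicontinuous, and }k>k_0\text{ on }B\setminus\{0\}. \tag{8}
$$

**Theorem 2.3.** *Under condition (6), the limits $\delta_p$ exist, $\delta_1\le\delta_p\le1$, and $\delta_p\to1$ as $p\to\infty$. Moreover:*

*(i) For the uniform kernel, $\delta_1$ is the maximal density of a packing by translates of $B$.*

*(ii) Under condition (8), $\delta_p=\delta_1$ for all $p$ if and only if translates of $B$ tile $\mathbb R^q$ up to a null set.*

*(iii) For the uniform and Epanechnikov kernels on the Euclidean ball,*

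$$
\lim_{p\to\infty}\delta_p/\delta_1\ge2^{(0.599+o(1))q}\qquad\text{as }q\to\infty.
$$

Thus the rule holds asymptotically for the product Epanechnikov kernel, but fails for the spherical one in every dimension $q\ge2$.

### 2.4. Weight Choice and Asymptotic Optimality

Let $Y=\mu+\epsilon$, with the design held fixed. The errors are independent with mean zero and covariance $\Omega=\operatorname{diag}(\sigma_i^2)$. Candidate $s=1,\dots,S_n$ has $p_s$ regressors, hat matrix $P_{(s)}$, and a nonrandom kernel of capacity $c_s$.

For $w$ in the unit simplex $\mathcal W$, put

$$
P(w)=\sum_sw_sP_{(s)},\qquad L_n(w)=\|P(w)Y-\mu\|^2,\qquad R_n(w)=EL_n(w),
$$

and let $\xi_n=\inf_{\mathcal W}R_n$. Following Li et al. (2018), let $\widehat w$ minimize

$$
C_n(w)=\|Y-P(w)Y\|^2+2\operatorname{trace}[P(w)\Omega].
$$

Let $\widetilde w$ minimize the feasible criterion $\widehat C_n(w)$, in which $\sigma_i^2$ is replaced by $(Y-P(w)Y)_i^2$. Write $\bar\rho$ for the largest leverage in any candidate. For a constant $\kappa$, the conditions are

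$$
E\epsilon_i^4\le\kappa\sigma_i^2\ \text{ for all }i,\qquad S_n^2\,\xi_n^{-1}\max_sp_sc_s^{1/2}\to0, \tag{9}
$$

$$
\bar\rho\,\big(1+\xi_n^{-1}\max_sp_sc_s\big)\to0. \tag{10}
$$

**Theorem 2.4.** *If every candidate kernel satisfies (4) and condition (9) holds, then $L_n(\widehat w)/\inf_{\mathcal W}L_n\to1$ in probability. If (10) also holds, the same is true of $\widetilde w$.*

The rate in (9) is a kernel analogue of the condition $S_n^2/\xi_n\to0$ of Zhang (2021) for least squares. No row-sum bound, design density or rank condition is needed. Zhuang et al. (2026, Condition 8) require the order of the degrees of freedom to be negligible relative to $\xi_n$. Here $\xi_n$ may have the same order as $\max_sp_sc_s$, provided that $S_n^4=o(\min_sc_s)$ and, for $\widetilde w$, that $\bar\rho\to0$.

## 3. Illustrations

**Positive semidefiniteness cannot replace (4).** Let $\mathcal Z$ consist of the vertices of a regular pentagon, numbered cyclically. Use the spherical Epanechnikov kernel with bandwidth equal to a diagonal. Adjacent vertices receive weight $a=(\sqrt5-1)/2$, and other distinct pairs receive weight zero. The eigenvalues $1+2a\cos(2\pi j/5)$ are nonnegative. By convexity and symmetry the uniform distribution minimizes $\mathcal E$, so $D_1=5/(1+2a)=\sqrt5$.

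Now take $X_i=t^iv_i$, where

$$
v_1=v_4=(1,0)',\qquad v_2=v_5=(0,1)',\qquad v_3=(1,1)'.
$$

For each $i$ there is a vector $\beta_i$ with $v_i'\beta_i=1$ that is orthogonal to $v_j$ for every neighbor $j<i$. Substituting $t^{-i}\beta_i$ in (A.2) below gives $\rho_i\to1$ as $t\to0$. Hence $D_2\ge5>2D_1$.

**Ten regressors can cost as much as sixteen kernel regressions.** Let the $Z_i$ be the points of the lattice $E_8$ in a large cube. This lattice has one point per unit volume, and its squared distances are even integers. Use the uniform kernel on the open ball of radius 2, and let $X_i=(1,Z_i',\|Z_i\|^2)'$.

The function $j\mapsto1-\|Z_j-Z_i\|^2/2$ is a linear combination of the regressors. It equals one at $j=i$ and vanishes at the other points of the window, of which there are up to 240. By (A.2), every leverage equals one. Therefore $\delta_{10}\ge\pi^4/240$, whereas $\delta_1=\pi^4/384$ by Viazovska (2017). The polynomial used here is familiar from the study of few-distance sets (Larman, Rogers & Seidel (1977)).

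### 3.1. Discussion

Table 2 combines Theorem 2.3 with the known sphere packing densities. The cases $q=3$, $8$ and $24$ are due to Hales (2005), Viazovska (2017) and Cohn, Kumar, Miller, Radchenko & Viazovska (2017).

TABLE 2. Limiting factor by which the rule $D_p=pD_1$ fails for the uniform spherical kernel.

| $q$ | 1 | 2 | 3 | 8 | 24 |
|---|---|---|---|---|---|
| $\lim_p\delta_p/\delta_1$ | 1 | $\sqrt{12}/\pi\approx1.10$ | $\sqrt{18}/\pi\approx1.35$ | $384/\pi^4\approx3.94$ | $12!/\pi^{12}\approx518$ |

These are worst-case figures. The designs constructed for Theorem 2.2 have badly scaled regressors that are functions of $Z$, and we do not suggest that they are typical. They show that the leading constant in (7) cannot be improved uniformly in $p$ without restricting the design.

## 4. Concluding Remarks

For completely positive kernels, $p$ varying coefficients cost at most as much as $p$ kernel regressions, and the exact bound is often available in closed form. For uniform and Epanechnikov windows, that rule holds in the small-bandwidth limit precisely when the window tiles space. We have not determined $\delta_p$ for fixed $p>1$ when the window does not tile. Kernels such as the univariate biweight, which violates (6), also fall outside Theorem 2.2.

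## Appendix A. Proofs

Let $Q_{ij}=X_i'G_i^+X_j$. Since $G_i^+G_iG_i^+=G_i^+$,

$$
\operatorname{rank}Q\le p,\qquad Q_{ii}=\rho_i,\qquad\sum_jK_{ij}Q_{ij}^2=\rho_i. \tag{A.1}
$$

Because $K_{ii}=1$, the vector $X_i$ lies in the range of $G_i$. Completing the square gives

$$
\rho_i=\max_{\beta\in\mathbb R^p}\Big\{2X_i'\beta-\sum_jK_{ij}(X_j'\beta)^2\Big\}. \tag{A.2}
$$

Consequently $0\le\rho_i\le1$. Also, $\rho_i$ cannot decrease if we add regressors, delete other observations, or lower off-diagonal kernel weights.

**Proof of Theorem 2.1.** Let $m$ have positive rational masses $m_a$ at points $z_a$, and put $U_a=\sum_bK(z_a,z_b)m_b$. Choose $N$ so that each $Nm_a$ is an integer. For each $r\le p$, place $Nm_a$ observations at $z_a$ with regressor equal to the $r$th unit vector. Each has leverage $1/(NU_a)$, so

$$
\operatorname{trace}(P)=p\sum_a\frac{m_a}{U_a}\ge p\sum_am_a(2-U_a)=p\{2m(\mathcal Z)-\mathcal E(m)\}.
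$$

By continuity in the masses, $D_p\ge p\operatorname{Cap}$.

Next assume (4). A matrix $M$ of rank at most $p$ satisfies $(\operatorname{trace}M)^2\le p\|M\|_F^2$. Indeed, $\operatorname{trace}M=\operatorname{trace}(\Pi M)$ for the orthogonal projection $\Pi$ onto its range, and Cauchy–Schwarz applies. The same inequality underlies the bound of Welch (1974); see also Vybíral (2020). Taking $M_{ij}=g_t(Z_i)^{1/2}Q_{ij}\,g_t(Z_j)^{1/2}$ gives

$$
\Big(\sum_ig_t(Z_i)\rho_i\Big)^2\le p\sum_{i,j}g_t(Z_i)g_t(Z_j)Q_{ij}^2 .
$$

Integrating in $t$ and using (A.1) proves the first inequality in (5). When $p=1$, that inequality holds for every kernel, because $\rho_i\rho_j=Q_{ij}Q_{ji}\le(Q_{ij}^2+Q_{ji}^2)/2$.

In either case, let $m$ put mass $\rho_i/p$ at $Z_i$. Then $\mathcal E(m)\le m(\mathcal Z)$, so (3) gives

$$
\operatorname{Cap}\ge m(\mathcal Z)=\operatorname{trace}(P)/p .
$$

Finally, (A.1) and Cauchy–Schwarz give $(Py)_i^2\le\rho_i\sum_jK_{ij}y_j^2$. Under (4), the matrix $(K_{ij})$ is positive semidefinite with unit diagonal. Therefore

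$$
\|P\|^2\le\max_j\sum_iK_{ij}\rho_i\le\Big(\sum_{i,j}K_{ij}\rho_i\rho_j\Big)^{1/2}\le p\operatorname{Cap}^{1/2}.\qquad\square
$$

**Verification of Table 1.** For the Gaussian and Laplace kernels, condition (4) holds with $g_t(z)=e^{-(z-t)^2/h^2}$ and $g_t(z)=e^{-(z-t)/h}\mathbf 1(t\le z)$, respectively, and $\nu$ a multiple of Lebesgue measure. The unordered kernel equals $\lambda+(1-\lambda)\sum_t\mathbf 1(z=t)\mathbf 1(z'=t)$. The ordered kernel is a restricted Laplace kernel if $0<\lambda<1$, and equals the unordered kernel otherwise.

Suppose a measure $m_0$ on $\mathcal Z$ has potential $\int K(z,\cdot)\,dm_0\ge1$ throughout $\mathcal Z$. Then $\mathcal E(m-m_0)\ge0$ implies $\operatorname{Cap}\le\mathcal E(m_0)$. If the potential is identically one, approximating $m_0$ by finitely supported measures gives $\operatorname{Cap}=m_0(\mathcal Z)$. For the first three rows, the following measures have potential one:

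- mass $1/\{1+(c-1)\lambda\}$ at each category;
- mass $1/(1+\lambda)$ at each endpoint and $(1-\lambda)/(1+\lambda)$ at each other point;
- mass $1/2$ at each endpoint, plus the density $1/(2h)$.

For the Gaussian kernel, take mass $1/2$ at each endpoint plus the density $1/(\sqrt{2\pi}h)$. The potential is $1+\eta(z/h)+\eta((\ell-z)/h)$, where $\eta(x)=\tfrac12e^{-x^2/2}-\Pr\{N(0,1)>x\}$. We have $\eta(0)=0$ and $0\le\eta(x)\le\tfrac12e^{-x^2/2}$ for $x\ge0$. Hence $\mathcal E(m_0)\le m_0(\mathcal Z)+1$, which is the upper bound. The uniform distribution gives the lower bound. Masses, potentials and energies all multiply for product measures, which proves the product rule. $\square$

The lower bound in Theorem 2.2 rests on the following lemma. Its proof combines two known ideas. The first is degeneration to a triangulation, used for interpolation problems by Draisma (2008); see Alexander & Hirschowitz (2000) for related asymptotic results. The second is the splitting of a polynomial at half its degree, as in Bernardi & Ranestad (2013) and Croot, Lev & Pach (2017). The outcome is a low-rank matrix with prescribed zeros, in the spirit of Haemers (1979).

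**Lemma A.1.** *Let $d\ge1$ be an integer, and let $\Lambda\subset\mathbb Z^q$ be covered by $N$ cubes of the form $da+[0,d]^q$, $a\in\mathbb Z^q$. Every real function on $\Lambda$ extends to a function $f$ on $\mathbb Z^q$ such that*

$$
f(u-v)=x(u)'\beta(v)\qquad\text{for all }u,v\in\mathbb Z^q,
$$

*where $x$ and $\beta$ take values in $\mathbb R^{p_0}$ and $p_0\le2N(d/2+q)^q$.*

*Proof.* Divide each cube into the $q!$ closed simplices

$$
\Gamma=\{da+v:\ d\ge v_{\tau(1)}\ge\dots\ge v_{\tau(q)}\ge0\},
$$

where $\tau$ ranges over permutations. Let $\psi$ be the piecewise linear interpolant of $t^2$ at the points of $d\mathbb Z$, and set

$$
\Psi(u)=\sum_r\psi(u_r)+\sum_{r<s}\psi(u_r-u_s).
$$

On $\Gamma$, each argument $u_r$ or $u_r-u_s$ stays in one closed interval between consecutive points of $d\mathbb Z$. These interval constraints together define $\Gamma$. The function $\psi$ strictly exceeds each of its affine pieces outside the corresponding interval. Hence there is an affine function $\Psi_\Gamma$ with $\Psi=\Psi_\Gamma$ on $\Gamma$ and $\Psi>\Psi_\Gamma$ elsewhere.

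Associate with $\Gamma$ the following affine functions of $u=da+v$:

$$
y_0=d-v_{\tau(1)},\qquad y_r=v_{\tau(r)}-v_{\tau(r+1)}\quad(1\le r<q),\qquad y_q=v_{\tau(q)}.
$$

At a lattice point of $\Gamma$ they are nonnegative integers, sum to $d$, and determine the point.

For each $\alpha\in\Lambda$, choose one of the $q!N$ simplices that contains it, and call it $\Gamma(\alpha)$. Using the functions $y_r$ of that simplex, define

$$
\phi_\alpha(u)=\prod_{r=0}^q\binom{y_r(u)}{y_r(\alpha)}.
$$

This is a polynomial of degree $d$ with $\phi_\alpha(\alpha)=1$. It vanishes at every other lattice point $u$ of $\Gamma(\alpha)$, since $y_r(u)<y_r(\alpha)$ for some $r$. It follows that the matrix

$$
\Big[\phi_\alpha(u)\exp\{T(\Psi_{\Gamma(\alpha)}(u)-\Psi(u))\}\Big]_{u,\alpha\in\Lambda}
$$

tends to the identity as $T\to\infty$. Fix $T$ for which it is invertible. Rescaling its rows shows that the functions $\phi_\alpha\exp(T\Psi_{\Gamma(\alpha)})$ restrict to a basis of $\mathbb R^\Lambda$. Expanding the given function in this basis and grouping terms by simplex yields an extension

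$$
f(u)=\sum_\Gamma e^{\theta_\Gamma'u}f_\Gamma(u),
$$

with at most $q!N$ terms and polynomials $f_\Gamma$ of degree at most $d$.

Each monomial of $f_\Gamma(u-v)$ has degree at most $d/2$ in $u$ or in $v$. Grouping by this low-degree factor writes $f_\Gamma(u-v)$ as a sum of at most $2\binom{\lfloor d/2\rfloor+q}{q}$ products of a function of $u$ and a function of $v$. The exponential also factorizes. Thus

$$
p_0\le2N\,q!\binom{\lfloor d/2\rfloor+q}{q}\le2N(d/2+q)^q.\qquad\square
$$

**Proof of Theorem 2.2.** By rescaling, take $h=1$. For a finitely supported measure $m$ on $\mathcal Z$, put $g=m*\mathbf 1_{B_0}$. Then

$$
\int g=|B_0|\,m(\mathcal Z),\qquad\int g^2=|B_0|\iint k_0(z-z')\,dm\,dm .
$$

Since $g$ vanishes outside $\mathcal Z+B_0$, we obtain

$$
2m(\mathcal Z)-\mathcal E(m)=\frac{|\mathcal Z+B_0|}{|B_0|}-\frac1{|B_0|}\int_{\mathcal Z+B_0}(1-g)^2-\iint(k-k_0)(z-z')\,dm\,dm. \tag{A.3}
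$$

The kernel $k_0$ satisfies (4) with $g_t(z)=\mathbf 1_{B_0}(t-z)$ and $\nu(dt)=dt/|B_0|$. By (A.3), its capacity is at most $|\mathcal Z+B_0|/|B_0|$. Lowering $k$ to $k_0$ does not decrease any leverage, so Theorem 2.1 gives the upper bound.

For the lower bound we may assume $|\mathcal Z|>0$. Constants $A_1,A_2,A_3$ will depend only on $B$. Let $B^-=\{u\in B:u_1\le0\}$, and apply Lemma A.1 to the indicator of the origin on $\Lambda=\mathbb Z^q\cap d^2B^-$. Since $B^-$ is convex with volume $|B|/2$, the number $N$ of grid cubes meeting $d^2B^-$ satisfies

$$
Nd^q\le\big|d^2B^-+[-d,d]^q\big|\le\tfrac12d^{2q}|B|(1+A_1/d).
$$

As $|B_0|=2^{-q}|B|$, the dimension in the lemma obeys

$$
p_0\le p(d):=d^{2q}|B_0|(1+A_2/d).
$$

Averaging over shifts gives a point $z_0$ for which the set $V=\{u\in\mathbb Z^q:z_0+u/d^2\in\mathcal Z\}$ has at least $d^{2q}|\mathcal Z|$ elements. For $u\in V$ and $t>0$, take

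$$
Z_u=z_0+u/d^2,\qquad X_u=e^{-tu_1}x(u).
$$

At observation $v$, substitute $\beta=e^{tv_1}\beta(v)$ in (A.2). Then $X_u'\beta=e^{-t(u_1-v_1)}f(u-v)$. This equals one at $u=v$, and vanishes at every other point of the window with $u_1\le v_1$. The remaining points have $u_1-v_1\ge1$. Hence

$$
\rho_v\ge1-e^{-2t}\sum_{u\in\mathbb Z^q\cap d^2B}f(u)^2\longrightarrow1\qquad(t\to\infty).
$$

Therefore $D_p\ge d^{2q}|\mathcal Z|$ whenever $p\ge p(d)$.

Given $p\ge p(1)$, choose the largest $d$ with $p(d)\le p$. Then $p<p(d+1)\le d^{2q}|B_0|(1+A_3/d)$. This gives

$$
\frac{D_p}{p}\ge\Big(1-\frac{A_3}{d}\Big)\frac{|\mathcal Z|}{|B_0|},\qquad d^{2q}\ge\frac{p}{|B_0|(1+A_3)},
$$

and the lower bound follows. For $p<p(1)$, enlarge $A$ so that the left side of (7) is nonpositive. $\square$

**Proof of Theorem 2.3.** Take $h=1$, and let $F_p(\ell)$ be the value of $D_p$ on $\mathcal Z=[0,\ell]^q$. Split any design among $\lceil\ell/\ell_0\rceil^q$ cubes of side $\ell_0$. By (A.2), fitting the parts separately does not decrease any leverage, so

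$$
F_p(\ell)\le\lceil\ell/\ell_0\rceil^qF_p(\ell_0).
$$

Thus $F_p(\ell)/\ell^q$ converges to its infimum, and $\delta_p$ exists. Theorems 2.1 and 2.2 give $\delta_1\le\delta_p\le1$ and $\delta_p\to1$.

(i) For a finite graph with adjacency matrix $M$, the minimum of $m'(I+M)m$ over probability vectors is the reciprocal of the independence number (Motzkin & Straus (1965)). So for $k=\mathbf 1_B$, the capacity is the largest number of points of $\mathcal Z$ whose pairwise differences lie outside $B$. Equivalently, it is the largest number of disjoint translates of $B_0$ centered in $\mathcal Z$. Multiplying by $|B_0|/\ell^q$ and letting $\ell\to\infty$ gives the packing density.

(ii) It suffices to show that $\delta_1=1$ if and only if $B_0$ tiles. If it does, place one observation with $X_i=1$ at each tile center in $\mathcal Z$. Then $P=I$ and $n\ge(1-o(1))\ell^q/|B_0|$, so $\delta_1=1$.

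Conversely, suppose $\delta_1=1$. For each $\ell$, choose $m$ that comes within one of the supremum in (3). The last two terms of (A.3) have nonnegative integrands and are then $o(\ell^q)$. Let $I_j=(-j,j)^q$. The cube $\mathcal Z$ contains $\lfloor\ell/(2j)\rfloor^q$ disjoint translates of $I_j$. Taking $\ell$ large and translating $m$, we find measures $m_j$ with

$$
\int_{I_j}(1-m_j*\mathbf 1_{B_0})^2+\iint_{I_j\times I_j}(k-k_0)(z-z')\,dm_j\,dm_j\le1/j. \tag{A.4}
$$

For compact $J$, we have $|B_0|\,m_j(J)\le\int_{J+B_0}m_j*\mathbf 1_{B_0}$, which stays bounded by (A.4). A subsequence therefore converges vaguely to a locally finite measure $m_\infty$, and the product measures converge vaguely to $m_\infty\otimes m_\infty$.

Testing against continuous functions of compact support gives $m_\infty*\mathbf 1_{B_0}=1$ almost everywhere. Since $k-k_0$ is nonnegative and lower semicontinuous, (A.4) also gives

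$$
\iint(k-k_0)(z-z')\,dm_\infty\,dm_\infty=0 .
$$

By (8), two distinct points of the support of $m_\infty$ cannot differ by an element of $B$. The translates of $B_0$ centered on the support are thus disjoint. They cover almost every point because $m_\infty*\mathbf 1_{B_0}=1$. Hence $B_0$ tiles.

(iii) Let $\Delta_q$ be the sphere packing density. Both kernels dominate $(1-r^2)\mathbf 1_{rB}$ for $0<r<1$. The second expression in (3) and part (i) give

$$
\delta_1\le(1-r^2)^{-1}r^{-q}\Delta_q .
$$

Choosing $r^2=q/(q+2)$ yields $\delta_1\le e(1+q/2)\Delta_q$. The claim follows from the bound $\Delta_q\le2^{-(0.599+o(1))q}$ of Kabatiansky & Levenshtein (1978). $\square$

**Proof of Theorem 2.4.** For all $w\in\mathbb R^{S_n}$, define

$$
b(w)=\sum_sw_s(P_{(s)}-I)\mu,\qquad e(w)=b(w)+P(w)\epsilon,\qquad R_n(w)=\|b(w)\|^2+\|P(w)\Omega^{1/2}\|_F^2 .
$$

On $\mathcal W$ this agrees with the earlier definition of $R_n$, and $L_n(w)=\|e(w)\|^2$. Write $[U]^\circ=U-EU$.

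Suppose $U(w)$ is a random linear form with $EU(w)^2\le aR_n(w)$ for all $w$. Diagonalize the quadratic form $R_n$, noting that $U$ vanishes almost surely on its null space. Cauchy–Schwarz gives $E\sup_{\mathcal W}U^2/R_n\le aS_n$. For $S_n$ such forms, therefore,

$$
E\sup_{w\in\mathcal W}\Big(\frac{\sum_sw_sU_s(w)}{R_n(w)}\Big)^2\le\frac{aS_n^2}{\xi_n}. \tag{A.5}
$$

The moment condition implies $\sigma_i^2\le\kappa$. For a fixed matrix $M$,

$$
\operatorname{Var}(\epsilon'M\epsilon)=\sum_iM_{ii}^2\operatorname{Var}(\epsilon_i^2)+\sum_{i<j}(M_{ij}+M_{ji})^2\sigma_i^2\sigma_j^2\le2\kappa\|M\Omega^{1/2}\|_F^2 .
$$

So for $\tau\in\{1,2\}$, the form $[\epsilon'M\{\tau b(w)+P(w)\epsilon\}]^\circ$ satisfies the hypothesis of (A.5) with $a=8\kappa\|M\|^2$.

On $\mathcal W$ we have

$$
L_n-R_n=\sum_sw_s\big[\epsilon'P_{(s)}'\{2b(w)+P(w)\epsilon\}\big]^\circ,\qquad C_n-\|\epsilon\|^2-L_n=-2[\epsilon'e(w)]^\circ .
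$$

By (5), $\|P_{(s)}\|^2\le p_sc_s^{1/2}$, and this bound is at least one. Thus (9) and (A.5) show that both displayed quantities are $o_p(R_n)$, uniformly on $\mathcal W$. It follows that $(C_n-\|\epsilon\|^2)/L_n\to1$ uniformly in probability, which proves the first claim.

For the second, let $H_{(s)}$ and $H(w)$ be the diagonal parts of $P_{(s)}$ and $P(w)$. Then

$$
\tfrac12(\widehat C_n-C_n)=[\epsilon'H(w)\epsilon]^\circ-2\sum_sw_s[\epsilon'H_{(s)}e(w)]^\circ-2\sum_iP(w)_{ii}^2\sigma_i^2+e(w)'H(w)e(w).
$$

Inequality (A.5) applies to the first term with $a=2\kappa$, and to the sum in the second with $a=8\kappa$. The last two terms are bounded in absolute value by $2\kappa\bar\rho\max_sp_sc_s$, using Theorem 2.1, and by $\bar\rho L_n(w)$. Under (9) and (10), all four terms are uniformly $o_p(R_n)$. The preceding argument therefore applies to $\widehat C_n$. $\square$

## References

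Alexander, J. & Hirschowitz, A. (2000), 'An asymptotic vanishing theorem for generic unions of multiple points', *Inventiones Mathematicae* **140**, 303–325.

Bernardi, A. & Ranestad, K. (2013), 'On the cactus rank of cubic forms', *Journal of Symbolic Computation* **50**, 291–297.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. & Viazovska, M. (2017), 'The sphere packing problem in dimension 24', *Annals of Mathematics* **185**, 1017–1033.

Croot, E., Lev, V. F. & Pach, P. P. (2017), 'Progression-free sets in $\mathbb Z_4^n$ are exponentially small', *Annals of Mathematics* **185**, 331–337.

Draisma, J. (2008), 'A tropical approach to secant dimensions', *Journal of Pure and Applied Algebra* **212**, 349–363.

Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Haemers, W. (1979), 'On some problems of Lovász concerning the Shannon capacity of a graph', *IEEE Transactions on Information Theory* **25**, 231–232.

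Hales, T. C. (2005), 'A proof of the Kepler conjecture', *Annals of Mathematics* **162**, 1065–1185.

Hastie, T. & Tibshirani, R. (1993), 'Varying-coefficient models', *Journal of the Royal Statistical Society, Series B* **55**, 757–796.

Kabatiansky, G. A. & Levenshtein, V. I. (1978), 'Bounds for packings on a sphere and in space', *Problems of Information Transmission* **14**, 1–17.

Larman, D. G., Rogers, C. A. & Seidel, J. J. (1977), 'On two-distance sets in Euclidean space', *Bulletin of the London Mathematical Society* **9**, 261–267.

Leinster, T. & Meckes, M. W. (2016), 'Maximizing diversity in biology and beyond', *Entropy* **18**, 88.

Leinster, T. & Willerton, S. (2013), 'On the asymptotic magnitude of subsets of Euclidean space', *Geometriae Dedicata* **164**, 287–310.

Li, C., Li, Q., Racine, J. S. & Zhang, D. (2018), 'Optimal model averaging of varying coefficient models', *Statistica Sinica* **28**, 2795–2809.

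Motzkin, T. S. & Straus, E. G. (1965), 'Maxima for graphs and a new proof of a theorem of Turán', *Canadian Journal of Mathematics* **17**, 533–540.

Viazovska, M. (2017), 'The sphere packing problem in dimension 8', *Annals of Mathematics* **185**, 991–1015.

Vybíral, J. (2020), 'A variant of Schur's product theorem and its applications', *Advances in Mathematics* **368**, 107140.

Welch, L. R. (1974), 'Lower bounds on the maximum cross correlation of signals', *IEEE Transactions on Information Theory* **20**, 397–399.

Zhang, C. (2003), 'Calibrating the degrees of freedom for automatic data smoothing and effective curve checking', *Journal of the American Statistical Association* **98**, 609–628.

Zhang, X. (2021), 'A new study on asymptotic optimality of least squares model averaging', *Econometric Theory* **37**, 388–407.

Zhuang, Y., Lv, J. & Li, T. (2026), 'Spatially varying coefficient Mallows model averaging', arXiv:2603.13930.
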